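# The Speed of Rational Learning with Stationary Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player in a repeated game holds stationary beliefs. True play is completely mixed, and conditioning on the past changes its distribution by at most a bounded factor, as with bounded-recall strategies. I show that either the beliefs contain a grain of truth or the forecast errors obey a sharp iterated-logarithm lower bound. In this setting, errors of order $t^{-1/2}$ imply merging, and no slower rate does.

Key words: Repeated Games, Merging, Stationary Beliefs, Law of the Iterated Logarithm

JEL classification: C73, D83.

## 1. Introduction

This paper asks whether a player who believes that his environment is stationary can learn fast without having put positive weight on the truth.

Under mild restrictions on one-period probabilities, Sandroni [97] proves that absolute continuity makes near-term forecast errors vanish faster than $t^{-1/2}$ outside a set of periods of density zero (see also Sandroni and Smorodinsky [99]). He obtains a converse at the much faster rate $t^{-(1+\varepsilon)}$. For unrestricted beliefs the matter is settled by Kabanov, Liptser and Shiryaev [77]. Given local absolute continuity, absolute continuity holds exactly when the Hellinger distances between true and predicted one-period distributions are almost surely square summable. Errors of order $t^{-1/2}$ need not be square summable, so there is no general converse at that rate.

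The standard counterexamples use a pure strategy, or probabilities that are tuned to the calendar. I assume instead that beliefs are *stationary* and that true play is *regular*. Stationary beliefs include those behind fictitious play and all mixtures of stationary Markov or hidden Markov models. They need not be parametric, ergodic or mixing. Play is regular if every history is possible and the probability of a continuation is always within a fixed factor of its probability at the start of the game.

The main result is a dichotomy under these two assumptions. Let $\beta_t$ be one minus the total variation distance between beliefs and truth over the first $t$ periods. Either the beliefs contain a grain of truth, or $\beta_t\to0$ and, almost surely, the standardized forecast error is infinitely often at least

$$(1-o(1))\sqrt{\frac{2\log\log(1/\beta_t)}{t}}.$$

This closes the gap between Sandroni's theorem and its converse for stationary beliefs and regular play. Merging is *equivalent* to weak merging at rate $t^{-1/2}$ in a mean-square sense.

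The bound is sharp. Laplace's rule of succession attains the constant $2$, and so do beliefs for which $\beta_t$ vanishes arbitrarily slowly. Examples show that neither assumption can be dropped, and that the equivalence fails if "in mean square" is replaced by "with density one" or by "in every period."

The closest results I know that go beyond square summability concern chains with infinite memory. Johansson, Öberg and Pollicott [12] show that a positive transition rule has only one stationary distribution if its logarithmic variations are $o(t^{-1/2})$. Berger, Conache, Johansson and Öberg [23] allow $ct^{-1/2}$ with $c<2$. Like them, I use blocks of geometrically growing length. They do not need regularity, but their bounds must hold uniformly over all histories. Here the constant is arbitrary, and the bound need only hold on a set of paths of positive probability.

In parametric models, the lower bounds of Le Cam [53] and Rissanen [84] hold outside a null set of truths (see also Vovk [09]). The bound here holds at every regular truth that receives no weight. Al-Najjar and Shmaya [14] show that stationary beliefs learn almost every one of their ergodic components in a set of periods of density one, but give no rate.

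## 2. The Model

Finitely many players repeat a finite stage game and observe each other's actions. As in Sandroni [97], $f$ is the chosen profile of behavior strategies and $f^i$ is the profile in which player $i$ believes, with $f^i_i=f_i$. No optimality assumption is used.

Fix a player $i$. Let $A$ be the set of action profiles, and let $\mu$ and $\nu$ be the distributions on $A^\infty$ generated by $f$ and $f^i$. I call $\mu$ the *truth* and $\nu$ the *beliefs*.

There is a second reading. Suppose that neither the opponents' strategies nor player $i$'s conjecture about them depends on $i$'s past actions. Then $A$ may be taken to be the opponents' action profiles, and $i$'s own strategy is unrestricted. The results concern two measures on $A^\infty$ and cover both readings.

The outcomes are $X_1,X_2,\dots$, and $X(s,t)=(X_{s+1},\dots,X_t)$. The $\sigma$-algebra $\Im_t$ is generated by $X(0,t)$, and $S$ is the shift that deletes the first outcome. For finite histories $v,w$, let $\mu(w)$ be the probability that play begins with $w$. Put $\mu(w\mid v)=\mu(vw)/\mu(v)$ and $\mu_t=\mu(\cdot\mid X(0,t))$, and use the same notation for $\nu$.

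Local absolute continuity is assumed throughout: $\nu(w)>0$ whenever $\mu(w)>0$. Unless another measure is named, expectations and almost sure statements refer to $\mu$.

## 3. Main Concepts and Results

Let $d_l(t)$ be the total variation distance between $\mu_t$ and $\nu_t$ over the next $l$ periods, $1\le l\le\infty$.

**Definition 1.** *Beliefs* merge *with the truth if $d_\infty(t)\to0$ almost surely. They* weakly merge *if $d_l(t)\to0$ almost surely for each finite $l$. They contain a* grain of truth *if $\nu\ge\alpha\mu$ for some $\alpha>0$.*

Merging is equivalent to absolute continuity of $\mu$ with respect to $\nu$ (Blackwell and Dubins [62], Kalai and Lehrer [94]).

**Definition 2.** *Beliefs are* stationary *if $\nu(S^{-1}F)=\nu(F)$ for every event $F$.*

Thus, before play starts, the player considers any given pattern equally likely at all dates.

**Definition 3.** *Play is* regular *if $\mu(w)>0$ for every finite history $w$, and there is $\Gamma\ge1$ such that, for all finite histories $v,w$,*

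$$\Gamma^{-1}\mu(w)\le\mu(w\mid v)\le\Gamma\mu(w).$$

For instance, suppose that every outcome always has probability at least $\gamma_0>0$, and that after period $r$ the mixed actions are a fixed function of the last $r$ outcomes. Then play is regular with $\Gamma=\gamma_0^{-r}$. Regular play need not be stationary.

**Definition 4.** *The* standardized forecast error *$\chi_t\ge0$ and the* overlap *$\beta_t$ are given by*

$$\chi_t^2=\sum_{a\in A}\frac{(\nu_t(a)-\mu_t(a))^2}{\mu_t(a)},\qquad \beta_t=\sum_{w\in A^t}\min\{\mu(w),\nu(w)\}.$$

The overlap is deterministic and nonincreasing. Under regular play, $\mu_t(a)\ge\gamma$ for $\gamma=\min_a\mu(a)/\Gamma$, and hence $4d_1(t)^2\le\chi_t^2\le 2d_1(t)^2/\gamma$.

The main result follows. All propositions are proved in the Appendix.

**Proposition 1.** *Assume that beliefs are stationary and play is regular. Then either beliefs contain a grain of truth, or $\beta_t\to0$ and*

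$$\limsup_{t\to\infty}\frac{t\chi_t^2}{2\log\log(1/\beta_t)}\ge1\quad\text{almost surely.}\tag{1}$$

**Example 1.** An opponent chooses from $A=\{-1,1\}$ by tossing a fair coin. The player thinks that the tosses are independent, with an unknown and uniformly distributed bias. His forecasts follow Laplace's rule, so $\chi_t=|X_1+\dots+X_t|/(t+2)$. Here $1/(t+1)\le\beta_t\le Ct^{-1/8}$ (see the proof of proposition 3). By the classical law of the iterated logarithm, (1) holds with equality.

**Definition 5.** *Beliefs* weakly merge fast, in mean square, *if they weakly merge and, for each finite $l$,*

$$\frac1T\sum_{t\le T}t\,d_l(t)^2\to0\quad\text{almost surely.}$$

By Markov's inequality, this implies Sandroni's notion, which requires that $\sqrt t\,d_l(t)\to0$ with density one.

**Proposition 2.** *Assume that beliefs are stationary and play is regular. The following are equivalent.*

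*(a) Beliefs merge with the truth.*

*(b) Beliefs contain a grain of truth.*

*(c) Beliefs weakly merge fast, in mean square.*

*(d) With positive probability, $d_1(t)\to0$ and $T^{-1}\sum_{t\le T}t\,d_1(t)^2$ is bounded.*

The step from (a) to (c) is essentially Sandroni's theorem. The main new implication leads from (d) back to (b). It has an immediate consequence.

**Corollary 1.** *Assume that beliefs are stationary and play is regular. If $d_1(t)=O(t^{-1/2})$ with positive probability, then beliefs merge with the truth.*

The next proposition shows that the rate in corollary 1 cannot be relaxed. It also shows that $\log\log(1/\beta_t)$ cannot be replaced in (1) by any divergent function of $t$ alone.

**Proposition 3.** *Let the truth be a fair coin, and let $g(t)\to\infty$. There are stationary beliefs such that $\beta_t\to0$, $\log(1/\beta_t)\le g(t)$ for large $t$, and (1) holds with equality. These beliefs do not merge with the truth, although $d_1(t)=o(g(t)t^{-1/2})$ almost surely.*

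The following example explains the choice of definition 5.

**Example 2.** The truth is a fair coin. Under $\nu^j$, the first $8^j$ outcomes are fair tosses, and this string is then repeated forever. The beliefs $\nu=\sum_{j\ge1}2^{-j}\nu^j$ are stationary. They are concentrated on periodic paths, so they do not merge with the truth.

Almost surely each $\nu^j$ is eventually refuted, and by the Borel-Cantelli lemma this happens by period $8^j+j$ for all large $j$. Hence $d_l(t)=0$ for all large $t$ outside $\bigcup_j[8^j-l,8^j+j]$. So fast weak merging with density one does not imply merging.

The beliefs $(\mu+\nu)/2$ are also stationary, and they merge. At $t=8^j$, for large $j$, they put posterior weight at least $2^{-j-1}$ on $\nu^j$, the only surviving component whose next forecast is biased. Thus $d_1(t)\ge t^{-1/3}/4$. So merging does not imply the rate $t^{-1/2}$ in every period.

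Finally, corollary 1 needs both assumptions.

**Example 3.** Compare a fair coin with independent tosses whose means are $(t\log t)^{-1/2}$ for $t\ge3$ and zero before. The two measures are mutually singular (Kakutani [48]), and $d_1(t)=o(t^{-1/2})$. Taking the fair coin as the truth shows that stationarity is needed. Taking it as the beliefs shows that complete mixing cannot replace regularity.

Bounded recall alone is not enough either. Against an opponent who always plays the same action, Laplace's rule has $d_1(t)=1/(t+2)$ and does not merge. Along the realized path, this is example 1 of Sandroni [97].

## Appendix

Throughout, beliefs are stationary and play is regular. Define

$$L_t=\frac{\nu(X(0,t))}{\mu(X(0,t))},\qquad K_t=\sum_a\nu_t(a)\log\frac{\nu_t(a)}{\mu_t(a)},\qquad B_t=\log\frac1{\beta_t}.$$

Then $L$ is a positive $\mu$-martingale, $L_{t+1}\le L_t/\gamma$, $\beta_t=E\min\{1,L_t\}$ and $0\le K_t\le\chi_t^2$.

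**Lemma A.1** If $\beta_t$ does not tend to zero, then beliefs contain a grain of truth. Also, for positive integers $M,t,T$ and $q>0$,

$$T\ge Mt\ \text{ and }\ qM\ge8\Gamma(B_T+1)\quad\Longrightarrow\quad \mu\{L_t<\beta_T/(4\Gamma)\}<q.\tag{2}$$

**Proof -** Take $F\in\Im_t$ with $\mu(F)>0$. Let $Y$ count the events $S^{-kt}F$, $0\le k<M$, that occur. Under $\mu$, each has conditional probability at least $\mu(F)/\Gamma$ given $\Im_{kt}$. So $Y$ stochastically dominates a binomial variable with this success probability. Under $\nu$, its mean is $M\nu(F)$.

Let $G=\{Y\ge M\mu(F)/(2\Gamma)\}$. For $T\ge Mt$, the inequalities of Chernoff and Markov give

$$\beta_T\le\mu(G^c)+\nu(G)\le e^{-M\mu(F)/(8\Gamma)}+2\Gamma\,\nu(F)/\mu(F).$$

Letting $M\to\infty$ gives $\nu(F)\ge\mu(F)\lim_T\beta_T/(2\Gamma)$. This extends from finite-time events to all events, which proves the first claim. If (2) failed, the choice $F=\{L_t<\beta_T/(4\Gamma)\}$ would give $\beta_T\le\beta_T/e+\beta_T/2$, which is impossible. q.e.d.

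**Lemma A.2** For $\theta>0$,

$$E_\nu[(L_{t+1}/L_t)^\theta\mid\Im_t]\le\exp\{\theta(1+\theta)\gamma^{-\theta}K_t\}.$$

If $\min_a\nu_t(a)\ge1/D$, then $E[L_t/L_{t+1}\mid\Im_t]\le\exp\{2D^2K_t\}$.

**Proof -** Let $x_a=\nu_t(a)/\mu_t(a)$. Suppose that $\psi(1)=1$ and $\psi''(x)\le c/x$ on an interval containing $1$ and every $x_a$. On that interval,

$$\psi(x)\le1+\psi'(1)(x-1)+c(x\log x-x+1).$$

Hence $\sum_a\mu_t(a)\psi(x_a)\le1+cK_t\le e^{cK_t}$. Apply this to $x^{1+\theta}$ on $(0,1/\gamma]$ and to $1/x$ on $[1/D,\infty)$. q.e.d.

Propositions 1 and 2 both rest on the next statement.

**Proposition A.1** Assume that $\beta_t\to0$. Fix $0<\kappa<1$ and $D\ge1$. Let $\tau$ be the first $u\ge1$ at which the following condition fails:

$$\min_a\nu_{u-1}(a)\ge\frac1D,\quad\text{and}\quad\sum_{k=t}^{u-1}K_k\le D+\kappa\,(\log^+B_u)\log\frac ut\ \text{ for all }1\le t<u.\tag{3}$$

Then $\tau<\infty$ almost surely.

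The idea is to generate a history from the player's own forecasts, while repeatedly making him forget its beginning. This is a variant of the usual Markov approximation of a stationary process. Stationarity keeps the distribution of the remembered part below a multiple of $\nu$. Condition (3) and forgetting keep it below a multiple of $\mu$. The overlap then cannot fall.

Note that $\{\tau>u\}\in\Im_{u-1}$. Until proposition A.1 is proved, assume for a contradiction that

$$p=\mu\{\tau=\infty\}>0.$$

Put $\varepsilon=(1-\kappa)/6$. The letter $C$ denotes constants that depend only on $\mu,\nu,\kappa,D$. The integer $h$ will be large in terms of these data, and $H=8^h$.

**Lemma A.3** For large $T$, $B_{2T}\le B_T+C(\log B_{2T})^2$.

**Proof -** Put $M=\lceil16\Gamma(B_T+1)/p\rceil$ and $t=\max\{1,\lfloor T/M\rfloor\}$. Then $2T/t\le4M$ and

$$\mu\{L_t<\beta_T/(4\Gamma)\}\le p/2.$$

If $T\ge M$, this follows from (2). Otherwise $t=1$, and it holds for large $T$ because $L_1$ is bounded away from zero.

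By lemma A.2,

$$\frac{L_t}{L_u}\exp\Big\{-2D^2\sum_{k=t}^{u-1}K_k\Big\}\mathbf 1\{\tau>u\},\qquad u\ge t,$$

is a $\mu$-supermartingale. On $\{\tau>2T\}$, the sum for $u=2T$ is at most $z=D+(\log B_{2T})\log(4M)$. Markov's inequality gives

$$\mu\{\tau>2T,\ L_{2T}<(p/4)e^{-2D^2z}L_t\}\le p/4.$$

So $L_{2T}\ge(p/4)e^{-2D^2z}\beta_T/(4\Gamma)$ with probability at least $p/4$. Therefore $\beta_{2T}\ge(p/4)^2e^{-2D^2z}\beta_T/(4\Gamma)$. Take logarithms. q.e.d.

**Lemma A.4** For large $h$, there are powers of two $n_-$ and $n_+\ge2H^3n_-$ such that

$$2h\le B_{n_-}\le B_{n_+}\le e^h,\qquad \mu\{n_-<\tau\le n_+\}\le e^{-(1-\varepsilon)h},\qquad B_{n_+/2}-B_{H^3n_-}\ge h.$$

**Proof -** Since $B_T\to\infty$, lemma A.3 gives $B_{2T}\le2B_T$ for large $T$. Applying it again shows that, for large $h$, $B_{2T}-B_T\le h^3$ whenever $B_T\le e^h$.

For $1\le k\le I=\lfloor e^h/(2h^5)\rfloor$, let $n_k$ be the least power of two with $B_{n_k}\ge kh^5$. Then $B_{n_k}\le kh^5+h^3\le e^h$. One of the $I-1$ disjoint events $\{n_k<\tau\le n_{k+1}\}$ has probability at most $1/(I-1)\le e^{-(1-\varepsilon)h}$. Let $n_-,n_+$ be the corresponding pair.

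Between these two dates, $B$ rises by at least $h^5-h^3$. They are therefore at least $h^2-1\ge9h+1$ doublings apart. Removing the first $9h$ doublings and the last one leaves a rise of at least $h^5-(9h+2)h^3\ge h$. q.e.d.

**Lemma A.5** For positive integers $b,r$, the probability that fewer than $pb/(2\Gamma)$ of the dates $0\le s<b$ satisfy $\tau\circ S^s>r$ is at most $Cb^{-1}E[\tau;\tau\le r]$.

**Proof -** Let $Y_s=\mathbf 1\{\tau\circ S^s\le r\}$ and $\bar Y_s=Y_s-E[Y_s\mid\Im_s]$. By regularity, $E[Y_s\mid\Im_s]\le1-p/\Gamma$. So the event in question implies $\sum_{s<b}\bar Y_s>pb/(2\Gamma)$.

For $k\ge0$, the variable $\bar Y_s-\mathbf 1\{k<\tau\circ S^s\le r\}$ is $\Im_{s+k}$-measurable, and so is orthogonal to $\bar Y_{s+k}$. Hence

$$E[\bar Y_s\bar Y_{s+k}]\le\mu\{k<\tau\circ S^s\le r\}\le\Gamma\mu\{k<\tau\le r\}.$$

It follows that $E(\sum_{s<b}\bar Y_s)^2\le2\Gamma bE[\tau;\tau\le r]$. Apply Chebyshev's inequality. q.e.d.

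**Lemma A.6** Suppose that $\beta_n\le e^{-2h}$ and $0<\lambda\le e^h\beta_n$. For any deterministic family of disjoint intervals $[t,u]\subset[n,\infty)$,

$$\sum_{[t,u]}E\Big[\min\{L_t,\lambda\};\ \max_{t\le k\le u}L_k\ge4L_t\Big]\le Ch\beta_n.$$

**Proof -** For $j\in\mathbb Z$, let $U_j$ count the upcrossings of $[2^j,2^{j+1}]$ by $L$ from time $n$ on. If $2^{j-1}<L_t\le2^j$ and $L$ quadruples during $[t,u]$, such an upcrossing occurs there. So the sum is at most $\sum_j\min\{2^j,\lambda\}EU_j$.

The upcrossing inequality of Dubins [62] for nonnegative martingales states that $\mu\{U_j\ge k\mid\Im_n\}\le2^{-k}\min\{1,2^{-j}L_n\}$ for $k\ge1$. Thus $EU_j\le E\min\{1,2^{-j}L_n\}$.

For $j\le0$, this is at most $\min\{1,2^{-j}\beta_n\}$. The $j$-th term is then at most $\min\{2^j,\beta_n,2^{-j}e^h\beta_n^2\}$, and these terms add up to at most $Ch\beta_n$.

For $j>0$, we have $EU_j\le\min\{\beta_n,2^{-j}\}\le2^{-j/2}\sqrt{\beta_n}$. These terms add up to at most $3\lambda\sqrt{\beta_n}\le3\beta_n$. q.e.d.

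**Lemma A.7** Let $h$ be large and take $n_-,n_+$ from lemma A.4. Let $n,N$ be integers with $n\ge Hn_-$ and $Hn\le N\le n_+/2$. Suppose that

$$\text{(i) } N\le H^2n\qquad\text{or}\qquad\text{(ii) }\beta_n\le16\Gamma\beta_{Hn}.$$

Then $\beta_N\ge\beta_{Hn}/(16\Gamma)$.

**Proof -** *Step 1: parameters.* Fix an integer $m\ge1/\varepsilon$ and a number $\theta>0$, both independent of $h$, such that

$$\frac{\kappa e^{1/m}}{m-1}<\frac{\kappa+\varepsilon}m,\qquad \delta:=\frac\theta m\big[\kappa+2\varepsilon-(1+\theta)\gamma^{-\theta}(\kappa+\varepsilon)\big]>0.$$

Put

$$c=\frac{\beta_{Hn}}{4\Gamma},\qquad\lambda=ce^{(\kappa+3\varepsilon)h},\qquad y=\frac{(\kappa+2\varepsilon)h}m.$$

Then $\lambda\le e^h\beta_n\le1$ and $y\le\varepsilon h$.

For $j\ge0$, let $b_j=\lceil n(1+m^{-2})^j\rceil$, $t_0=0$ and $t_{j+1}=t_j+b_j$. Call $X(t_j,t_{j+1})$ block $j$. Note that $b_{j+m}\le(e^{1/m}+1/n)b_j\le2b_j$. Put

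$$r_j=t_{j+m}-t_{j+1},\qquad R_j=t_{j+m+1}-t_j,\qquad q_j=\lceil pb_j/(2\Gamma)\rceil.$$

Let $J$ be the least $j$ with $t_{j+m}-t_j\ge N$. For $j<J$,

$$n\le b_j\le r_j<R_j\le\min\{Cb_j,\,n_+\}.$$

Since $b_j$ grows geometrically, the intervals $[r_j,R_j]$ split into at most $C$ families of disjoint intervals. In case (i), $J\le Ch$.

*Step 2: an experiment.* Draw blocks $0,\dots,m-1$ from $\mu$, and abort if $L_{t_m}<c$. This has probability less than $1/2$, by (2) with $T=Hn$ and $M=\lfloor H/(2m)\rfloor$, because $t_m\le2mn$ and $B_{Hn}\le e^h$.

Then run rounds $j=0,\dots,J-1$. At the start of round $j$, the history $X(0,t_{j+m})$ has been drawn. Call a date $s\in[t_j,t_{j+1})$ *eligible* if $\tau\circ S^s>r_j$. This depends only on $X(s,t_{j+m})$. The round has three parts.

1. Draw $k$ independently and uniformly from $\{1,\dots,q_j\}$. Abort if there are fewer than $q_j$ eligible dates. Otherwise select the $k$-th latest eligible date $s$.
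2. With $v=X(s,t_{j+m})$, draw block $j+m$ from $\nu(\cdot\mid v)$.
3. Abort if the block $w$ just drawn has $\nu(w\mid v)>e^y\mu(w\mid v)$.

Let $P$ be the law of the experiment. Let $\Omega_j$ be the event that it has not aborted before round $j$, so that $\Omega_J$ is the event that it never aborts.

*Step 3: domination.* I claim that for $j\le J$, $s\in[t_j,t_{j+1})$ and every history $v$ of length $t_{j+m}-s$,

$$P\{\Omega_j,\ X(s,t_{j+m})=v\}\le c^{-1}\min\{\nu(v),\lambda\mu(v)\}.\tag{4}$$

Consider first the bound by $\nu$. By stationarity, the case $s=t_j$ implies the others. For $j=0$ and $s=0$, it holds because $L_{t_m}\ge c$ on $\Omega_0$.

Assume it for $j$. Let $F_{k,s}$ be the event that $s$ is the $k$-th latest eligible date in round $j$. This event depends only on $X(s,t_{j+m})$, since it involves only dates from $s$ on. Let $G=\{X(t_{j+1},t_{j+m+1})=v'\}$ for some history $v'$. By the induction hypothesis, the rule for drawing the new block, and stationarity,

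$$P(\Omega_{j+1}\cap G)\le\frac1{cq_j}\sum_{k=1}^{q_j}\sum_s\nu(F_{k,s}\cap G)\le\frac{\nu(v')}c.$$

The last inequality holds because, for fixed $k$, the events $F_{k,s}$ are disjoint.

Now consider the bound by $\mu$. Given the earlier blocks, the probability that a block is drawn equal to $w$ and is not rejected is at most $\Gamma e^y\mu(w)$. Multiply these bounds over blocks $j,\dots,j+m-1$. Joining the $m$ blocks into one history costs a factor $\Gamma^{m-1}$, and summing out the first $s-t_j$ outcomes costs a factor $\Gamma$. The left side of (4) is therefore at most $\Gamma^{2m}e^{my}\mu(v)$. For large $h$, this is at most $(\lambda/c)\mu(v)$. So (4) holds.

*Step 4: too few eligible dates.* By (4) with $s=t_j$ and lemma A.5, the total probability of aborting in part 1 is at most

$$\frac{C\lambda}c\sum_{j<J}\frac{E[\tau;\tau\le r_j]}{b_j}\le\frac{C\lambda}cE\Big[\frac\tau{\max\{\tau,n\}};\tau\le n_+\Big]\le\frac{C\lambda}c\Big(\frac1H+e^{-(1-\varepsilon)h}\Big)\le Ce^{-2\varepsilon h}.$$

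The first inequality sums a geometric series, using $b_j\ge\max\{n,r_j/C\}$.

*Step 5: rejected blocks.* Fix $j<J$ and $s\in[t_j,t_{j+1})$. In this step, $L$, $K$ and $\tau$ are evaluated on the history read from date $s$. On that clock, the new block runs from $t=t_{j+m}-s$ to $u=t+b_{j+m}$, and $r_j<t<u\le R_j$.

A date is selected only if it is eligible, and then with conditional probability at most $1/q_j$. By (4), for $G\in\Im_u$, the probability that $s$ is selected in round $j$ and the history read from $s$ lies in $G$ is at most

$$\frac1{cq_j}E\big[\min\{L_t,\lambda\}\,\mathbf 1\{\tau>r_j\}\,\nu(G\mid\Im_t)\big].\tag{5}$$

There are $b_j\le Cq_j$ possible values of $s$.

Let $\sigma$ be the first time after $t$ at which $L$ exceeds $e^yL_t$. Rejection implies $\sigma\le u$. Split this event into

$$G_1=\{\tau\le\sigma\le u\},\qquad G_2=\{\sigma\le u,\ \sigma<\tau\}.$$

Since $L_\sigma\le e^yL_t/\gamma$, a change of measure at time $\sigma$ gives $\nu(G_1\mid\Im_t)\le\gamma^{-1}e^y\mu\{\tau\le u\mid\Im_t\}$. By (5), the events $G_1$ contribute in total at most

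$$\frac{C\lambda e^y}c\sum_{j<J}\mu\{r_j<\tau\le R_j\}\le\frac{C\lambda e^y}c\,\mu\{n_-<\tau\le n_+\}\le Ce^{-\varepsilon h}.$$

On $G_2$, condition (3) holds at time $\sigma\le n_+$. Since $r_j\ge(m-1)b_j$ and $n\ge H$, for large $h$ we get

$$\sum_{k=t}^{\sigma-1}K_k\le D+\kappa h\frac{b_{j+m}}{r_j}\le D+\kappa h\frac{e^{1/m}+1/n}{m-1}\le\frac{(\kappa+\varepsilon)h}m.$$

By lemma A.2,

$$V_k=(L_k/L_t)^\theta\exp\Big\{-\theta(1+\theta)\gamma^{-\theta}\sum_{r=t}^{k-1}K_r\Big\},\qquad k\ge t,$$

is a $\nu$-supermartingale. On $G_2$ it satisfies $V_\sigma\ge e^{\delta h}$.

Let $\rho$ be the first time after $t$ at which $L\ge4L_t$. Then $\rho\le\sigma$ for large $h$, and $L_\rho\le4L_t/\gamma$. Optional stopping, followed by a change of measure at time $\rho$, gives

$$e^{\delta h}\nu(G_2\mid\Im_t)\le E_\nu[V_\rho;\rho\le u\mid\Im_t]\le(4/\gamma)^{1+\theta}\mu\{\rho\le u\mid\Im_t\}.\tag{6}$$

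In case (i), (6) shows that $G_2$ has conditional probability at most $Ce^{-\delta h}$ in each round, whichever date is selected. The $J\le Ch$ rounds contribute at most $Che^{-\delta h}$.

In case (ii), insert (6) into (5). For each $j$, bound the sum over $s$ by $b_j$ times its largest term. This leaves one deterministic interval $[t,u]\subset[r_j,R_j]$ per round. Apply lemma A.6 to each of the families in step 1. The total contribution is at most $Ce^{-\delta h}h\beta_n/c\le Che^{-\delta h}$.

*Step 6: conclusion.* The bounds in steps 4 and 5 tend to zero as $h\to\infty$, uniformly in $n$ and $N$. Hence $P(\Omega_J)\ge1/4$ for large $h$. Sum (4) over $v$, with $j=J$ and $s=t_J$. Since $\lambda\le1$, this gives $c/4\le\beta_{t_{J+m}-t_J}\le\beta_N$. q.e.d.

**Proof of Proposition A.1 -** Apply lemma A.7, case (i), with $n=Hn_-$ and $N=H^3n_-$. It gives $\beta_{H^2n_-}\le16\Gamma\beta_{H^3n_-}$. So case (ii) applies with $n=H^2n_-$ and $N=n_+/2$, and yields

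$$B_{n_+/2}-B_{H^3n_-}\le\log(16\Gamma).$$

For large $h$, this contradicts lemma A.4. Hence $p=0$. q.e.d.

**Proof of Proposition 1 -** Suppose that there is no grain of truth. By lemma A.1, $\beta_t\to0$. Consider a path on which the limit superior in (1) is less than $1$.

Since $\beta_t\ge\sum_{w\in A^t}\mu(w)\nu(w)\ge\gamma^t$, we have $\log B_t=O(\log t)$. Hence $\chi_t\to0$ on this path. The probabilities $\nu_t(a)$ are then bounded away from zero, and Taylor's formula gives $K_t=(\tfrac12+o(1))\chi_t^2$. So, for some rational $\kappa\in(0,1)$ and all large $k$,

$$K_k\le\kappa(\log B_k)\log(1+1/k).$$

Because $B$ is nondecreasing, summation shows that (3) holds for every $u$ with some integer $D$. By proposition A.1, the path lies in one of countably many null sets. q.e.d.

**Proof of Proposition 2 -** A grain of truth implies absolute continuity, so (b) implies (a). If (b) fails, then $\beta_t\to0$. The events $\{L_t\le1\}$ have $\nu$-probability at most $\beta_t$ and $\mu$-probability at least $1-\beta_t$. So absolute continuity fails, and with it (a).

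That (b) implies (c) follows from a standard entropy bound (see Solomonoff [78]). If $\nu\ge\alpha\mu$, then $0\le E\log(1/L_t)\le\log(1/\alpha)$. By Pinsker's inequality,

$$2\sum_tE\,d_l(t)^2\le\sum_tE\log(L_t/L_{t+l})\le l\log(1/\alpha).$$

Thus $\sum_td_l(t)^2<\infty$ almost surely, and Kronecker's lemma gives (c). Clearly (c) implies (d).

Finally, suppose that (d) holds and (b) fails, so that $B_t\to\infty$. On a path as in (d), the probabilities $\nu_t(a)$ are bounded away from zero, and there is $C_0$ such that

$$\sum_{k=t}^{2t-1}K_k\le\frac2{\gamma t}\sum_{k\le2t}k\,d_1(k)^2\le C_0\quad\text{for all }t\ge1.$$

Hence $\sum_{k=t}^{u-1}K_k\le C_0(1+\log_2(u/t))$. Since $B_u\to\infty$, condition (3) holds for every $u$ with $\kappa=1/2$ and some integer $D$. By proposition A.1, such paths form a null set, which contradicts (d). q.e.d.

**Proof of Proposition 3 -** Let $A=\{-1,1\}$, $W_t=X_1+\dots+X_t$ and $Z_t=W_t/\sqrt t$. In this proof, $C$ denotes absolute constants.

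*Preliminary bounds.* Stirling's formula gives $\binom t{(t+W_t)/2}\ge C^{-1}2^tt^{-1/2}e^{-Z_t^2}$. So the likelihood ratio of Laplace's rule satisfies

$$\frac1{t+1}\le\frac{2^t}{(t+1)\binom t{(t+W_t)/2}}\le Ct^{-1/2}e^{Z_t^2}.\tag{7}$$

Also, $\min\{1,x\}\le x^{1/4}$ and $Ee^{Z_t^2/4}\le\sqrt2$. Hence, for $z>0$,

$$E\min\{1,ze^{Z_t^2}\}\le\sqrt2\,z^{1/4}.\tag{8}$$

The bounds on $\beta_t$ in example 1 follow.

*The beliefs.* Choose integers $n_1\ge2$ and $n_{j+1}\ge n_j^2$ such that $g(t)\ge j$ for $t\ge n_j$. Let $\nu^j$ be the mixture of coins with the $\mathrm{Beta}(n_j/2,n_j/2)$ prior, and let $L^j$ be its likelihood ratio. Under $\nu^j$, the predicted mean of $X_{t+1}$ is $W_t/(t+n_j)$. The beliefs $\nu=\sum_{j\ge1}2^{-j}\nu^j$ are exchangeable, and therefore stationary.

The prior density of $\nu^j$ is at most $C\sqrt{n_j}$. By (7),

$$L^j_t\le C\sqrt{n_j/t}\;e^{Z_t^2}.\tag{9}$$

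Define $k=k(t)$ by $n_k\le t<n_{k+1}$. Then $2^k\le C\log t$, and $n_j\le\sqrt t$ for $j<k$. Moreover,

$$L_t^{k+2}\ge\prod_{r<t}(1-r/n_{k+2})\ge1/2,$$

so $L_t\ge2^{-k-3}$. The components $j\ge k$ have total prior weight $2^{1-k}$. Applying (8) and (9) to the others gives

$$2^{-k-3}\le\beta_t\le2^{1-k}+Ct^{-1/16}.$$

Thus $B_t=k\log2+O(1)$. In particular, $\beta_t\to0$ and $B_t\le g(t)$ for large $t$.

*The errors.* Fix $\eta\in(0,1)$. Almost surely, for all large $j$ and all $t\ge1$,

$$Z_t^2\le(2+\eta)\log\big[j\,(2+|\log(t/n_j)|)\big].\tag{10}$$

To see this, fix $1<\zeta<1+\eta/2$ and use the maximal inequality $\mu\{\max_{t\le T}|W_t|\ge x\}\le2e^{-x^2/(2T)}$. For $r\in\mathbb Z$, the probability that (10) fails at some $t\in[n_j\zeta^r,n_j\zeta^{r+1})$ is $O\big([j(1+|r|)]^{-(2+\eta)/(2\zeta)}\big)$. This is summable over $j$ and $r$, so the Borel-Cantelli lemma applies.

Let $\pi_j=2^{-j}L_t^j/L_t\le2^{k+3-j}L_t^j$ be the posterior weights. Then

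$$\sqrt t\,\chi_t=\sum_j\pi_j|Z_t|\frac t{t+n_j}.$$

The terms with $j\ge k+2$ add up to at most $t^{3/2}/n_{k+2}\to0$. By (9), those with $j<k$ add up to at most $C2^kt^{-1/4}|Z_t|e^{Z_t^2}$. This tends to zero almost surely by the classical law of the iterated logarithm.

For $j\in\{k,k+1\}$, put $x=|\log(t/n_j)|$. The $j$-th term is at most $Ce^{-x/2}|Z_t|e^{Z_t^2}$. For $j=k$ this follows from (9), and for $j=k+1$ from $t/(t+n_j)\le e^{-x}$. If $x>(\log k)^2$, then (10) bounds the term by $Ce^{-x/2}[j(2+x)]^4$, which is $o(1)$ uniformly in this range. If $x\le(\log k)^2$, then (10) gives $Z_t^2\le(2+\eta+o(1))\log k$.

Since $\pi_k+\pi_{k+1}\le1$, it follows that $t\chi_t^2\le(2+\eta+o(1))\log k$ almost surely. Now $\log k\sim\log B_t$ and $\eta$ is arbitrary, so the limit superior in (1) is at most $1$. By proposition 1, it equals $1$. Finally, $d_1(t)=\chi_t/2=O\big(\sqrt{\log g(t)/t}\big)$ almost surely, and merging fails because $\beta_t\to0$. q.e.d.
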